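# The Sharp Parameter Threshold for Exact Universality of 2-Local Hamming-Weight-Preserving Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-qubit Hamming-weight-preserving (HWP) gates can generate every state of $k$ fermions in $n$ modes, but Lie-algebraic criteria do not say how deep the circuit must be. We determine this depth, including its leading constant, for the nearest-neighbor BS ansatz of Yan et al. Let $d=\binom nk$. As $\min(k,n-k)\to\infty$, the ansatz reaches every state of weight $k$ exactly with $(2+o(1))d$ parameters. No ancilla is used, and every gate of the fixed layout counts as a parameter. This matches the dimension bound $2d-2$. For any inverse-polynomial error, $o(d)$ parameters already suffice. We deduce that, for all $2\le k\le n-2$, the optimal depth is $\Theta(d/n)$ for states and $\Theta(d^2/n)$ for unitaries. We also locate the overparameterization threshold for unitaries at $(1+o(1))d^2$ parameters.

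**Index Terms:** Quantum Machine Learning, Fermionic Simulation, Circuit Synthesis, Overparameterization.

## I. Introduction

A variational calculation with $k$ fermions in $n$ modes takes place in the span of the $n$-bit strings of Hamming weight $k$. This space has dimension $d=\binom nk$, and its pure states form a manifold of real dimension $2d-2$. An ansatz that is free of truncation error for every Hamiltonian therefore needs at least $2d-2$ parameters. The question is how many more it needs when its gates are local, conserve particle number, and are arranged in a layout fixed in advance.

Yan et al. [1] proposed such an ansatz, a brickwork of one-parameter gates called BS gates, and studied its universality through its dynamical Lie algebra. That method gives no useful bound on the depth. Their simulations suggest that very little is wasted: fewer than $2d$ parameters gave approximately chemical accuracy, and random unitaries were fitted with about $d^2$ parameters. They suggested that linear scaling in $d$ might hold in general.

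Existing synthesis methods do not explain these observations. They spend several fixed gates on each free angle, use ancillas, or leave most qubits idle. In a layered ansatz, every fixed or idle gate position counts as a parameter. Even a Jacobian of full rank is not enough, because it only guarantees some open set of outputs.

In this work, we prove that the BS ansatz asymptotically attains the dimension bound. The results are as follows, with $o(1)$ referring to $\min(k,n-k)\to\infty$.

- **Exact states (Theorem 12).** The least number of parameters with which the ansatz reaches every state is $(2+o(1))d$.
- **Approximate states (Theorem 8).** For each fixed $C$, every state is reached within error $n^{-C}$ with $o(d)$ parameters.
- **Optimal depth (Theorem 13).** For all $2\le k\le n-2$, prescribing the images of $s$ orthonormal states takes $\Theta(sd/n)$ layers. Arbitrary two-qubit gates with full connectivity save at most a constant factor.
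- **Overparameterization (Corollary 14).** The Jacobian of the circuit unitary reaches full rank at $(1+o(1))d^2$ parameters.

Specifically, we divide the circuit into a fine part and a coarse part. In the fine part almost every gate supplies a new direction, and the outputs fill a ball of radius $n^{-O(1)}$. It matters that this radius is inverse polynomial in $n$ rather than in $d$. The coarse part stores many bits in each angle, so it can move any target into that ball with only $o(d)$ gates.

## II. Preliminary

### A. The HWP Subspace and the BS Ansatz

Let $\mathcal H$ be the span of the strings $x\in\{0,1\}^n$ of weight $k$. We also write $x_l$ for the occupation operator of site $l$, and put $Z_A=\prod_{l\in A}(-1)^{x_l}$. The input $\psi_0$ is any fixed computational basis state in $\mathcal H$.

**Definition 1 (BS ansatz [1]).** Let $\omega=e^{i\pi/4}$. The two-qubit operators $H_\pm$ vanish on $|00\rangle,|11\rangle$ and act on $|01\rangle,|10\rangle$ as

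$$H_\pm=\frac12\begin{pmatrix}1&\omega^{\pm1}\\ \omega^{\mp1}&1\end{pmatrix}.$$

A *layer* applies a gate $e^{i\theta H_\pm}$, each with its own angle, to the bonds $(1,2),(3,4),\dots$ and then to $(2,3),(4,5),\dots$. Layers alternate between $H_+$ and $H_-$, starting with either.

On a ring, each layer has one further gate on $(n,1)$. We count its angle but always set it to zero. Thus $L$ layers have $(n-1)L$ or $nL$ parameters, and our results cover both cases.

Flipping every bit exchanges $H_+$ and $H_-$, so we assume $k\le n/2$. States and circuits on $\mathcal H$ are considered up to a global phase. The notation $o(1)$ refers to $k\to\infty$, uniformly in $n\ge2k$. In this limit **$d$ exceeds every fixed power of $n$**. Exponents in $n^{O(1)}$ are absolute constants. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms.

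### B. Rounds of HWP Gates

**Definition 2.** A *round* applies arbitrary number-conserving two-qubit gates to disjoint pairs of neighboring sites of the line.

**Lemma 1.** *On $\mathcal H$, every round is implemented by $O(1)$ layers.*

*Proof.* On $|01\rangle,|10\rangle$ we have $H_\pm=(1+P_\pm)/2$, where $P_+$ and $P_-$ are anticommuting Hermitian involutions. Three alternating gates give any element of $U(2)$ up to phase, by Euler angles. The identity $(e^{i\theta H_+}e^{i\pi H_-})^2=e^{i\theta}$ on this space supplies the phase. Setting unused angles to zero, we obtain arbitrary gates $1\oplus u\oplus1$ on all odd bonds, or on all even bonds, in $O(1)$ layers.

A general round differs from such gates by a factor $\exp(i\sum_l\alpha_lx_l)$. Since $\sum_lx_l=k$, we may assume $\sum_l\alpha_l=0$. The factor is then a product of gates $e^{i\beta_l(x_l-x_{l+1})}$, which have the form $1\oplus u\oplus1$. ∎

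Odd-even transposition sorting implements any permutation of $w$ consecutive sites in $O(w)$ rounds. If every bond is swapped, $w$ alternating rounds reverse the sites, and each pair of qubits meets exactly once. Hence any diagonal unitary whose phase is quadratic in these occupations also takes $O(w)$ rounds [2].

### C. Random Circuits and Concentration

We borrow one theorem on symmetric random circuits. Only its case $t=4$, with some inverse-polynomial gap, is needed.

**Lemma 2 (Yada [3]).** *Let $U$ be one period of a one-dimensional brickwork of independent Haar-random number-conserving two-qubit gates. Fix $t\ge2$. For large $n$, the operator $\mathbb E[U^{\otimes t}\otimes\bar U^{\otimes t}]$ is within operator-norm distance $1-\Omega(n^{-2})$ of the corresponding Haar average over all number-conserving $n$-qubit unitaries.*

By repetition, there is an absolute integer $c_0\ge1$ and a random circuit $g$ of at most $n^{c_0}$ rounds with the following property. Every monomial of degree $t\le4$ in the entries of $g|_{\mathcal H}$ and degree $t$ in their conjugates has expectation within $d^{-100}$ of its Haar value on $U(d)$. We call $g$ a *scrambler*. All polynomials averaged below have this form, with coefficients of total modulus at most $d^{50}$. Their means can therefore be computed under Haar measure, with negligible error.

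**Lemma 3.**

*(a) [4, Ch. 5] If $f:U(d)\to\mathbb R$ is $\ell$-Lipschitz in Frobenius norm, its Haar variance is $O(\ell^2/d)$.*

*(b) [5] Let $A_b$ be independent positive semidefinite $w\times w$ matrices with $\|A_b\|\le R$ and $\sum_b\mathbb EA_b\succeq\mu I$. Then $\sum_bA_b\succeq\mu I/2$ except with probability at most $we^{-\mu/(8R)}$.*

## III. Related Works

Universality of number-conserving gates has been studied by Lie-algebraic methods [1], [6]–[8]. Gard et al. [9] proposed symmetry-preserving circuits with the minimal parameter count and supported their completeness numerically. Larocca et al. [10] defined overparameterization by the saturation of the rank of the quantum Fisher information, and bounded that rank by the dimension of the Lie algebra.

Quantitative constructions allow more freedom than a fixed ansatz. Farias et al. [11] prepare weight-$k$ states with $O(kd)$ gates and no ancillas. Luo and Li [12] achieve $O(d)$ gates with up to $n-3$ ancillas. Li et al. [13] achieve size $O(d)$ and logarithmic depth with many ancillas, and give a further scheme with $O(\log k)$ ancillas. These circuits use gates that do not conserve particle number. With conserving gates, Bai and Marvian [14] synthesize a unitary on $d$ basis states using $O(n^2d^2)$ gates and one or two ancillas. Without symmetry, optimal orders of depth on a line are known [15]. None of these results gives a sharp constant for a fixed layout.

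*Remarks on Borrowed Techniques:* Our controlled gates adapt borrowed work bits [16] and commutator programs [17]; related conserving constructions appear in [14]. Approximating a state by phases in a random basis comes from [18], and iterating on the residual from [19]. Lemma 6 combines a coin-weighing construction in the style of Lindström and Cantor–Mills [20], [21] with a classical Riesz product [22]. Circuit Jacobians were evaluated at Clifford points in [23]. Lemma 10 is an upper restricted-isometry bound of the kind proved by Liu [24], and we derive it from online learning of quantum states [25]. Lemma 11 uses the standard leave-one-out resolvent argument [26]. The reduction from unitaries to states follows Knill [27].

## IV. Methodology

### A. Controlled Operations without Ancillas

Fix a neighboring *target pair* $(a,b)$ and a Boolean function $\chi$ of the other occupations. For $u\in SU(2)$, let $\Lambda_\chi(u)$ apply $1\oplus u\oplus1$ to the pair when $\chi=1$, and do nothing otherwise. The *cost* of $\chi$ is the number of rounds needed to implement $\Lambda_\chi(u)$ for the worst $u$.

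**Lemma 4.** *Negation increases cost by at most one, and $\mathrm{cost}(\chi\wedge\chi')\le2\,\mathrm{cost}(\chi)+2\,\mathrm{cost}(\chi')$. If the target pair and a set $S$ of other sites lie within $w$ consecutive sites, then the parity and the AND of the occupations in $S$ each have cost $O(w)$.*

*Proof.* For negation, apply $u$ unconditionally and then $\Lambda_\chi(u^{-1})$. For conjunction, write $u$ as a group commutator of $u_1,u_2\in SU(2)$, and take the commutator of $\Lambda_\chi(u_1)$ and $\Lambda_{\chi'}(u_2)$.

By conjugation on the target, it remains to treat $u=e^{i\theta(x_a-x_b)}$. With one control, this is a product of two diagonal two-qubit gates.

For parity, let $Q$ move the target past the sites of $S$, apply $i\sigma^x$ to its singly occupied space controlled by each of them, and move it back. Then $Q^\dagger u^{-1/2}Qu^{1/2}$ equals $u$ for odd parity and the identity for even parity.

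For the AND of sites $c_1,\dots,c_p$, first suppose that $p$ further sites $a_1,\dots,a_p$ are available, in any state. Put $a_0=a$ and arrange the sites as $b,a_0,c_1,a_1,c_2,a_2,\dots$. For $l=1,\dots,p$ in order, exchange $a_{l-1}$ and $a_l$, up to phases, if $c_l$ is occupied. Call this circuit $Q$. It takes $O(p)$ rounds.

If all controls are occupied, $a_p$ ends with the original content of $a$. Otherwise it ends with the original content of $a_l$, where $c_l$ is the last empty control. So $G=Q^\dagger e^{i\theta x_{a_p}}Q$ equals $e^{i\theta x_a}$ in the first case and does not involve the target in the second. The required gate is $G\cdot\mathrm{SWAP}_{ab}\,G^{-1}\,\mathrm{SWAP}_{ab}$.

In general, for $p\ge2$, split the controls into at most three classes of size at most $p/2$. Each class borrows its further sites from the others. Combine the classes by conjunction. ∎

**Lemma 5.** *If $v\in\mathcal H$ can be prepared from a basis state in $R$ rounds, then $e^{i\phi|v\rangle\langle v|}$ takes $2R+O(k^2n)$ rounds.*

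*Proof.* After conjugation and a permutation, it suffices to treat the projector $x_1\cdots x_k$. Put $\Pi_j=x_1\cdots x_j$. On $\mathcal H$,

$$\Pi_{j+1}=\Pi_j\Big(x_{j+1}-\frac1{n-j}\sum_{l>j}x_l\Big)+\frac{k-j}{n-j}\,\Pi_j .$$

The coefficients in the bracket sum to zero. By iteration, $\Pi_k$ is a constant plus a real combination of the commuting operators $\Pi_j(x_l-x_{l+1})$, with $j<k$ and $l>j$. For each $j$, move the $j$ controls together along the line. By Lemma 4, each of the at most $kn$ exponentials then takes $O(k)$ rounds. ∎

### B. Theoretical Results for Approximate Universality

We first show that $2^m$ angles can steer about $m2^m$ phases. Let $m\ge4$. A *label* is a pair $y=(A,l)$ with $A\subseteq[m]$, $|A|\ge m/2$ and $0\le l<\lfloor m/4\rfloor$. There are $\Theta(m2^m)$ labels. For $\xi\subseteq[m]$, set $f_y(\xi)=1$ if $A\setminus\xi$ has even size and is contained in the first $2l+1$ elements of $A$. Otherwise set $f_y(\xi)=0$.

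**Lemma 6.** *For any complex numbers $w_y$, there are angles $\theta_\xi$ such that the phases $\phi_y=\sum_\xi\theta_\xi f_y(\xi)$ satisfy*

$$\sum_y\mathrm{Re}(w_ye^{i\phi_y})\ge\frac12\sum_y|w_y|.$$

*Proof.* We claim there is no nontrivial relation $\sum_yz_yf_y=0$ with integers $|z_y|\le2$. Given one, choose $A$ maximal under inclusion with some $z_{A,l}\ne0$. Apply the functional

$$f\mapsto\sum_{\xi\subseteq A}(-1)^{|A\setminus\xi|}f(\xi).$$

It annihilates $f_{A',l}$ unless $A'\supseteq A$, since $f_{A',l}$ depends only on $\xi\cap A'$. On $f_{A,l}$ it counts the even subsets of a $(2l+1)$-set, giving $4^l$. Thus $\sum_lz_{A,l}4^l=0$, which forces every $z_{A,l}=0$. This proves the claim.

Let $R(\theta)=\prod_y\big(1+\cos(\phi_y+\arg w_y)\big)\ge0$, and average over independent uniform angles. Expanding in exponentials and using the claim gives

$$\mathbb ER=1,\qquad \mathbb E\big[R\cos(\phi_y+\arg w_y)\big]=\tfrac12 .$$

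The desired inequality therefore holds on average under the density $R$. ∎

**Lemma 7.** *There is an absolute constant $C_1$ such that the following holds for each fixed integer $r\ge1$ and all large $k$. For every unit vector $v\perp\psi_0$, some circuit of at most $C_1d/(rn\log n)$ rounds prepares a state $u$ with*

$$|\langle\psi_0|u\rangle|\ge\tfrac12,\qquad|\langle v|u\rangle|\ge10^{-5}.$$

*Proof.* **1) Cells.** Put $m=r\lfloor\frac12\log_2n\rfloor$. Reserve the following disjoint sets of sites, which fit because $k\le n/2$:

- a target pair;
- next to it, $r$ registers of $2^{m/r}$ sites and one register of $\lfloor m/4\rfloor$ sites;
- $\lfloor n/8\rfloor$ pairs of sites $(i,i')$;
- $\lfloor n/8\rfloor$ sites $j$;
- $k-r-4$ frozen sites.

When each register holds one particle, their positions encode a pair $(A,l)$. The *cell* consists of the strings with the following occupations. All frozen sites are filled. Each register holds one particle, and together they encode a label $y$. One particle lies on the target pair, one on the pairs $(i,i')$, and one on the sites $j$. The cell has $\Theta(n^2m2^m)=o(d)$ strings. They fall into *quartets* with common $(y,i,j)$.

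**2) Phases on a cell.** Consider the diagonal unitary that is trivial outside the cell and has phases

$$\pm\sum_\xi\theta_{\xi ij}f_y(\xi)\tag{1}$$

on the cell, with sign $+$ if $i$ is occupied and $-$ if $i'$ is. We show that it takes $O(2^mn)$ rounds for arbitrary angles, with an absolute implied constant.

Fix $\xi$. Each bit of $(A,l)$ is the parity of a subset of a register. Consider the condition that every register has odd parity, that these bits form a label $y$, and that $f_y(\xi)=1$. Counting has formulas of logarithmic depth, so this condition is a formula of fan-in two and depth $O(\log m)$ in those parities. By Lemma 4 it costs $m^{O(1)}\sqrt n=o(n)$. Its conjunction $\chi$ with the AND of the frozen sites costs $O(n)$.

Apply $-I\in SU(2)$ to the target, controlled on $\chi$ and on $\sum_ix_i$ being odd. Conjugate this gate by a Hadamard gate on the singly occupied space of each pair $(i,i')$. The result $V$ exchanges all these pairs, up to signs, when $\chi=1$ and the target is singly occupied. Otherwise it does nothing. Let $T$ be the diagonal unitary with phase

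$$\frac12\sum_{i,j}\theta_{\xi ij}(x_i-x_{i'})x_j.$$

Then $V^\dagger T^{-1}VT$ equals $T^2$ under the same condition, and the identity otherwise. It takes $O(n)$ rounds.

A string receiving a nonzero phase fills the frozen sites and has at least one particle in each of the other $r+4$ reserved sets. It has only $k$ particles, so it lies in the cell. The product over $\xi$ gives (1).

**3) Many cells.** Take copies of the cell under site permutations, of total size $\mu d$ with $\mu=1/240+o(1)$. Let $\nu_x$ count the copies containing $x$. Averaging over independent uniform permutations shows that they can be chosen with

$$\sum_x\nu_x(\nu_x-1)\le\mu^2d .$$

Let $\Delta$ be a product of unitaries (1), one for each copy. It takes $O(d/(nm))$ rounds. For a scrambler $g$, set $u=g^\dagger\Delta g\psi_0$. This meets the stated round bound.

Put $c_x=\overline{(gv)_x}\,(g\psi_0)_x$. Since $\sum_xc_x=0$, we have $\langle v|u\rangle=\sum_xc_x(\Delta_{xx}-1)$. For each quartet, let $w$ be the sum of $c_x$ over its two $+$ strings and of $\bar c_x$ over its two $-$ strings. Choose the angles by Lemma 6, separately for each copy and each $(i,j)$.

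Treating the copies additively causes an error only at strings with $\nu_x\ge2$. There the error is at most $(2+2\nu_x)|c_x|\le3\nu_x(\nu_x-1)|c_x|$. Hence

$$\mathrm{Re}\langle v|u\rangle\ge\sum_{\text{quartets}}\Big(\frac{|w|}2-\mathrm{Re}\,w\Big)-3\sum_x\nu_x(\nu_x-1)|c_x|.\tag{2}$$

Under Haar measure, $\mathbb Ec_x=\mathbb Ec_xc_{x'}=0$, and

$$\mathbb E|c_x|^2=\frac1{d(d+1)},\qquad\mathbb E|c_x|^4\le\frac4{d^4},\qquad\mathbb Ec_x\bar c_{x'}=O(d^{-3})\quad(x\ne x').$$

For a scrambler it follows that $\mathbb E|w|^2=(4+o(1))d^{-2}$ and $\mathbb E|w|^4\le(1024+o(1))d^{-4}$. Hölder's inequality gives $\mathbb E|w|\ge1/(5d)$. There are $\mu d/4$ quartets, so the right side of (2) has mean at least

$$\mu/40-3\mu^2-o(1)=1/19200-o(1).$$

By (2) itself, that side never exceeds one.

The squared norm of $g\psi_0$ on the union of the copies has mean at most $\mu+o(1)$ and variance $O(1/d)$. With probability $1-o(1)$ it is at most $1/4$, and then $|\langle\psi_0|u\rangle|\ge1/2$. Some $g$ therefore satisfies both conclusions. ∎

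**Theorem 8.** *Fix $C>0$. Every unit vector $\psi\in\mathcal H$ can be mapped within distance $n^{-C}$ of $\psi_0$ in $o(d/n)$ rounds, uniformly in $\psi$. Consequently, the BS ansatz with $o(d)$ parameters approximates every state within $n^{-C}$.*

*Proof.* Write $\psi=\alpha\psi_0+\beta v$ with $v\perp\psi_0$ a unit vector, and take $u$ from Lemma 7. The gates $e^{i\phi|\psi_0\rangle\langle\psi_0|}$ and $e^{i\phi|u\rangle\langle u|}$ fix the orthogonal complement of $\mathrm{span}(\psi_0,u)$. On the Bloch sphere of that plane, they rotate about two axes whose angle is bounded away from $0$ and $\pi$. A bounded number of them therefore gives any rotation [28].

Rotate the projection of $\psi$ on the plane into the direction of $\psi_0$. The unit vector of the plane orthogonal to $\psi_0$ has overlap at least $10^{-5}$ with $v$. So this step multiplies $|\beta|^2$ by at most $1-10^{-10}$.

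After $O(C\log n)$ steps the error is at most $n^{-C}$. By Lemmas 5 and 7, the total number of rounds is $O(Cd/(rn))$ for large $k$, with an absolute implied constant. Since $r$ is arbitrary, it is $o(d/n)$. Inverting the circuit and applying Lemma 1 gives the last statement. ∎

### C. Theoretical Results for Exact Universality

Lemma 1 loses a constant factor, so we can use it on only a vanishing fraction of the layers. The next lemma builds a block in which almost every native gate contributes an independent generator.

**Lemma 9.** *There are $N=n^{O(1)}$ traceless Hermitian operators $X_1,\dots,X_N$ on $\mathcal H$, with $N\ge n$ and $\|X_j\|\le1$, such that:*

*(a) For every $\delta\in\mathbb R^N$ and every realization $g$ of the scrambler, $g^\dagger e^{i\delta_NX_N}\cdots e^{i\delta_1X_1}g$ is implemented by whole layers containing $(1+o(1))N$ parameters.*

*(b) The Gram matrix $\Gamma_{jl}=\mathrm{Tr}(X_jX_l)/(d+1)$ satisfies $\Gamma\succeq n^{-O(1)}I$.*

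*Proof.* At angle $\pi$, a BS gate of either orientation is a SWAP multiplied by one-qubit phase gates. A *sweep* consists of $n$ consecutive half-layers with all angles on the line equal to $\pi$. It reverses the line, and every pair of qubits meets at exactly one gate. We name qubits by their initial positions.

Divide the qubits into consecutive groups of size $q=\lfloor\sqrt n\rfloor$, leaving fewer than $q$ ungrouped. Let $S_1,\dots,S_T$ list the subsets of $\{1,\dots,\lfloor(q-1)/2\rfloor\}$ of size $2c_0$. Thus $T=\Theta(n^{c_0})$. Identify each group with $\mathbb Z_q$, and let $\Delta_t$ apply CZ to each pair in a group whose difference lies in $\pm S_t$. Groups remain intervals after reversal, so $\Delta_t$ takes $O(\sqrt n)$ rounds before or after a sweep.

For $t=1,\dots,T$, apply $\Delta_t$, a sweep, and $\Delta_t$ again on the same named qubits. The product is a permutation times one-qubit phases. Undo it with $O(n)$ further rounds, so that the block is the identity.

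Call a sweep gate *active* if its qubits $a,b$ belong to two different groups. There are $N=(1-o(1))Tn^2/2$ active gates. Change their angles to $\pi+\delta_j$. The block becomes the ordered product of the $e^{i\delta_jX_j}$, where $X_j$ is the traceless part of the gate's generator pulled back to the input. For the meeting of $a,b$ in sweep $t$, this generator is

$$\tfrac14(1-Z_aZ_b)+\tfrac12\big(\zeta_{tab}\,\sigma_a^+\sigma_b^-+\bar\zeta_{tab}\,\sigma_a^-\sigma_b^+\big)Z_{A_t}.\tag{3}$$

Here $|\zeta_{tab}|=1$ and $A_t=(a\pm S_t)\cup(b\pm S_t)$. For fixed $a,b$, the sets $A_t$ are distinct and have size $8c_0$.

Including $g$ and $g^\dagger$, the number of layers is $T(n/2+O(\sqrt n))+O(n^{c_0})$. This proves (a).

For (b), let $Y=\sum_jv_jX_j$ with $v$ real, and let $v_{tab}$ be a coefficient of largest modulus. Consider strings with $x_a=0$ and $x_b=1$. By (3), the matrix element of $Y$ that moves the particle from $b$ to $a$ is

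$$f(x)=\tfrac12\sum_{t'}v_{t'ab}\,\zeta_{t'ab}\,Z_{A_{t'}}(x).$$

Give each $l\in A_t$ a distinct partner $l'$ outside the two groups, and let $\pi_l$ exchange the coordinates $l,l'$. The operator $\prod_{l\in A_t}(1-\pi_l)/2$ is an $\ell_2$ contraction on functions of these strings. It annihilates every term with $t'\ne t$, and so sends $f$ to

$$\tfrac12v_{tab}\,\zeta_{tab}\prod_{l\in A_t}\frac{Z_l-Z_{l'}}2 .$$

With $p=8c_0+1$, this has modulus $|v_{tab}|/2$ on at least $\binom{n-2p}{k-p}\ge dn^{-2p}$ strings. Hence $\|Y\|_F^2\ge dn^{-2p}\|v\|^2/(4N)$. ∎

We now assemble the fine circuit. Fix $0<\eta<1$. Regard $\mathcal T=\psi_0^\perp$ as a real Euclidean space of dimension $D=2d-2$, and let $P$ project onto it. Put

$$B_1=\lceil(1+\eta)D/N\rceil,\qquad B_2=\lceil\eta D/N\rceil,\qquad B=B_1+B_2\le d.$$

Draw independent scramblers $g_1,\dots,g_B$ and set $Y_{bj}=g_b^\dagger X_jg_b$. By Lemma 9, the ordered product

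$$W(\delta)=\prod_{b,j}e^{i\delta_{bj}Y_{bj}}\tag{4}$$

occupies layers with $(1+2\eta+o(1))D$ parameters.

The triangle inequality bounds $\|\sum\delta_{bj}Y_{bj}\|$ only by $O(\sqrt d)\|\delta\|$. The next lemma replaces $\sqrt d$ by a power of $n$.

**Lemma 10.** *There is $\kappa=n^{O(1)}$, $\kappa\ge1$, such that with probability $1-o(1)$,*

$$\Big\|\sum_{b,j}\delta_{bj}Y_{bj}\Big\|\le\kappa\|\delta\|\quad\text{for all real }\delta.$$

*Proof.* Fix $j$ and write $Y_b=Y_{bj}$. These operators are independent, and the Haar second moment gives $\mathbb E(\mathrm{Tr}\,\sigma Y_b)^2\le2/d$ for every fixed density matrix $\sigma$.

Fix $0<\beta\le1$. For a density matrix $\rho$, run the following procedure. Start with $S=0$. At step $b$, put $\sigma_b=e^S/\mathrm{Tr}\,e^S$. If $|\mathrm{Tr}(\rho-\sigma_b)Y_b|>\beta$, add $\pm\beta Y_b$ to $S$, with the sign of that trace. The Golden–Thompson inequality and Hoeffding's lemma give

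$$\ln\frac{\mathrm{Tr}\,e^{S\pm\beta Y_b}}{\mathrm{Tr}\,e^S}\le\pm\beta\,\mathrm{Tr}\,\sigma_bY_b+\frac{\beta^2}2 .$$

Each update therefore lowers the relative entropy of $\rho$ with respect to the current $\sigma$ by at least $\beta^2/2$. It starts at most at $\ln d$, so there are at most $2\beta^{-2}\ln d$ updates.

A *record* lists the times and signs of the updates. There are $\exp(O(n^2/\beta^2))$ possible records. For a fixed record, $\sigma_b$ is a function of $Y_1,\dots,Y_{b-1}$ alone. So the event $|\mathrm{Tr}\,\sigma_bY_b|>\beta$ has conditional probability at most $2/(d\beta^2)$. The number $\nu$ of these events satisfies

$$\mathbb Ee^\nu\le\big(1+4/(d\beta^2)\big)^B\le e^{4/\beta^2}.$$

A union bound shows that, except with probability $e^{-n^2}$, every record has $\nu=O(n^2/\beta^2)$. On this event, simultaneously for all $\rho$,

$$\#\{b:|\mathrm{Tr}\,\rho Y_b|>2\beta\}=O(n^2/\beta^2),$$

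because each such $b$ is an update or is counted by $\nu$.

Apply this to all $j$ and to the $O(n)$ dyadic values of $\beta$ between $d^{-1/2}$ and $1$. Summing over the dyadic ranges gives $\sum_{b,j}(\mathrm{Tr}\,\rho Y_{bj})^2=O(Nn^3)$ for all $\rho$. A Hermitian operator $Y$ has norm $\max_\rho|\mathrm{Tr}\,\rho Y|$, so Cauchy–Schwarz completes the proof. ∎

Define $J_b:\mathbb R^N\to\mathcal T$ by $J_bv=iP\sum_jv_jY_{bj}\psi_0$, and put $J=(J_1,\dots,J_B)$.

**Lemma 11.** *With probability $1-o(1)$, $JJ^{\mathsf T}\succeq n^{-O(1)}I$ on $\mathcal T$.*

*Proof.* Put $K_b=J_b\Gamma^{-1/2}$. By Lemma 9(b), it suffices to bound $\sum_bK_bK_b^{\mathsf T}$ from below.

**1) One block.** For every real symmetric $Q$ on $\mathcal T$ with $\|Q\|\le1$,

$$\mathbb E\Big\|K_b^{\mathsf T}QK_b-\frac{\mathrm{Tr}\,Q}D\,I\Big\|_F^2\le\frac{n^{O(1)}}d .\tag{5}$$

The expression has degree at most four in $g_b$ and in $\bar g_b$, so we may take $g_b$ Haar-random. Then

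$$\mathbb E(J_b^{\mathsf T}J_b)_{jl}=\mathrm{Tr}(X_jX_l)\Big(\frac1d-\frac1{d(d+1)}\Big)=\Gamma_{jl}.$$

The law of $K_b$ is invariant under the unitary group of $\psi_0^\perp$, which acts irreducibly on $\mathcal T$. Averaging $Q$ over this group gives $\mathbb EK_b^{\mathsf T}QK_b=(\mathrm{Tr}\,Q/D)I$. Each entry is $n^{O(1)}$-Lipschitz in $g_b$, so Lemma 3(a) proves (5).

**2) Almost all directions.** Put

$$\lambda=\frac1{n^2N},\qquad S=\sum_{b\le B_1}K_bK_b^{\mathsf T},\qquad G=(S+\lambda I)^{-1},\qquad\tau=\frac{\mathrm{Tr}\,G}D.$$

Define $G_b$ and $\tau_b$ in the same way with block $b$ omitted, and set $M_b=K_b^{\mathsf T}G_bK_b$. Then $\tau_b\ge\tau$, and the Woodbury identity gives $K_b^{\mathsf T}GK_b=M_b(I+M_b)^{-1}$. The function $t/(1+t)$ is increasing and 1-Lipschitz for $t\ge0$. Therefore

$$D\ge\mathrm{Tr}(SG)=\sum_{b\le B_1}\mathrm{Tr}\,M_b(I+M_b)^{-1}\ge B_1N\frac\tau{1+\tau}-\sum_{b\le B_1}\|M_b-\tau_bI\|_1 .$$

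The matrix $G_b$ is independent of $K_b$ and has norm at most $1/\lambda$. By (5), each error term has mean at most $n^{O(1)}/\sqrt d=o(1)$. Markov's inequality now gives $\tau/(1+\tau)\le1/(1+\eta)+o(1)$ with probability $1-o(1)$. In that case $\tau\le2/\eta$.

Let $\mathcal W$ be the span of the eigenvectors of $S$ with eigenvalue below $\lambda$. Each contributes at least $1/(2\lambda)$ to $\mathrm{Tr}\,G$, so

$$\dim\mathcal W\le4\lambda D/\eta.\tag{6}$$

**3) The remaining directions.** Condition on the first $B_1$ blocks, and let $z$ be the first column of a later $K_b$. Under Haar measure its direction is uniform and independent of its length. Together with (5) for $Q=I$, this gives, for every unit $u\in\mathcal T$,

$$\mathbb E\langle u,z\rangle^2=(1+o(1))/D,\qquad\mathbb E\langle u,z\rangle^4\le4/D^2 .$$

Both estimates hold for scramblers as well.

Project $z$ onto $\mathcal W$, and replace the result by zero if its squared length exceeds $R=500\lambda/\eta$. By (6) and Markov's inequality, this happens with probability at most $1/100$. By Cauchy–Schwarz, the truncated vector still has second-moment matrix at least $I/(2D)$ on $\mathcal W$.

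Apply Lemma 3(b) with $\mu=\eta/(2N)$. The failure probability is at most $2^{n+1}e^{-\Omega(\eta^2n^2)}=o(1)$. Outside that event, $K'=(K_{B_1+1},\dots,K_B)$ satisfies

$$\|K'^{\mathsf T}u\|^2\ge\frac\eta{4N}\|u\|^2\qquad(u\in\mathcal W).$$

Finally, write a unit vector as $u=u_1+u_2$, with $u_1\perp\mathcal W$ and $u_2\in\mathcal W$. Then

$$\langle u,Su\rangle\ge\lambda\|u_1\|^2,\qquad\|K'^{\mathsf T}u\|\ge\sqrt{\eta/(4N)}\,\|u_2\|-\|K'\|\,\|u_1\| .$$

Lemmas 9 and 10 give $\|K'\|\le n^{O(1)}$. At least one of the two right sides is therefore $n^{-O(1)}$ or larger. ∎

We can now prove the main result.

**Theorem 12.** *Let $M_*(n,k)$ be the least number of parameters for which the BS ansatz maps $\psi_0$ exactly to every state of $\mathcal H$, up to global phase. As $\min(k,n-k)\to\infty$,*

$$2d-2\le M_*(n,k)\le(2+o(1))\,d .$$

*Proof.* The lower bound follows from Sard's theorem.

For the upper bound, fix $\eta$ and scramblers satisfying Lemmas 10 and 11. We first control the nonlinear part of (4). For an interval $I$ of consecutive factors, let $W_I$ be their product, and put

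$$S_I=\sum_{(b,j)\in I}\delta_{bj}Y_{bj},\qquad R_I=W_I-1-iS_I.$$

Let $h_0=\lceil\log_2(BN)\rceil=O(n)$, and suppose $(2h_0+1)\kappa\|\delta\|\le1$. We claim that, for $|I|\le2^h$ and $h\le h_0$,

$$\|R_I\|\le(2h+1)\kappa^2\|\delta_I\|^2.\tag{7}$$

For $h=0$ this is Taylor's theorem. Otherwise split $I$ into its left and right halves $I',I''$. Then

$$R_I=R_{I'}+R_{I''}+(W_{I'}-1)(W_{I''}-1).$$

Induction and Lemma 10 give $\|W_{I'}-1\|\le2\kappa\|\delta_{I'}\|$, and likewise for $I''$. The last term thus has norm at most $2\kappa^2\|\delta_I\|^2$, which proves (7).

Use the projective coordinate

$$F(\delta)=\frac{PW(\delta)\psi_0}{\langle\psi_0|W(\delta)|\psi_0\rangle}\in\mathcal T .$$

By (7) and Lemmas 10 and 11, there is an absolute constant $a$ such that, for large $k$,

$$F(\delta)=J\delta+E(\delta),\qquad\|E(\delta)\|\le n^a\|\delta\|^2\quad\text{for }\|\delta\|\le n^{-a},$$

and $J$ has a right inverse $J^+$ of norm at most $n^a$.

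Put $\varepsilon=n^{-3a}/4$ and let $\|z\|\le\varepsilon$. The continuous map $y\mapsto z-E(J^+y)$ sends the closed ball of radius $2\varepsilon$ in $\mathcal T$ into itself. Brouwer's theorem gives a fixed point $y$, and then $F(J^+y)=z$. So (4) prepares exactly every state within distance $\varepsilon/2$ of $\psi_0$.

Now let $\psi$ be arbitrary. Theorem 8 gives a circuit $U$ of $o(d/n)$ rounds such that $U\psi$ lies in this neighborhood. For a suitable $\delta$,

$$\psi=U^\dagger W(\delta)\psi_0 .$$

By Lemmas 1 and 9, this circuit fits into layers with $(1+2\eta+o(1))(2d-2)+o(d)$ parameters, uniformly in $\psi$. Layers with zero angles pad all targets to the same depth. Since $\eta$ is arbitrary, the theorem follows. ∎

Some restriction on $k$ is necessary. For $k=1$, the particle needs $\Omega(n)$ layers to cross the system, so $M_*=\Omega(n^2)$ although $d=n$.

### D. Theoretical Results for Unitary Synthesis

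**Theorem 13.** *Let $2\le k\le n-2$ and $1\le s\le d$. The least depth at which the BS ansatz maps any orthonormal $s$-tuple in $\mathcal H$ to any other, up to a common phase, is $\Theta(sd/n)$, with absolute constants. The lower bound also holds for ancilla-free circuits of arbitrary two-qubit gates with full connectivity.*

*Proof.* The target tuples modulo phase form a manifold of dimension $2sd-s^2-1\ge sd-1$. A layer has $O(n)$ real parameters and finitely many possible layouts. This gives the lower bound.

We next show that every state takes $O(d/n)$ rounds. Theorem 12 gives this when $k$ exceeds an absolute constant, so assume that $k$ is bounded.

A one-particle state is prepared by a chain of $n-1$ gates. A two-particle state is described by an antisymmetric matrix. By Youla's normal form [29], it equals

$$(\wedge^2V)\sum_l\lambda_l\,|\{2l-1,2l\}\rangle$$

for some $V\in U(n)$. The sum is prepared by successive rotations between $1100$ and $0011$ on four consecutive sites. Each takes $O(1)$ rounds, by passing through $1010$ with the controlled gates of Lemma 4. The matrix $V$ factors into $O(n)$ rounds of neighboring $2\times2$ unitaries $u$ [30], and each acts as the gate $1\oplus u\oplus\det u$. Thus two-particle states take $O(n)$ rounds.

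For general $k$, partition the strings by the set $A$ of their $k-2$ rightmost occupied sites. A vector supported on one class is a two-particle state with $A$ frozen, so it takes $O(n)$ rounds to prepare. For distinct unit vectors $u,w$, a suitable gate $e^{i\phi|v\rangle\langle v|}$ with $v\propto u-w$ maps $u$ to $w$. By Lemma 5, we can therefore move all amplitude in a class to $A\cup\{1,2\}$ in $O(n)$ rounds, without affecting the other classes.

After $O(n^{k-1})$ rounds, sites 1 and 2 are occupied in every surviving string. Recurse on the other sites. Reversing the circuit prepares the state in $O(n^{k-1})=O(d/n)$ rounds.

For $s$-tuples, match the vectors one at a time with the same rank-one gates. Previously matched vectors are orthogonal to both $u$ and $w$, so they remain fixed. Each step takes $O(d/n+k^2n)$ rounds, which is $O(d/n)$ for $2\le k\le n/2$. Lemma 1 completes the proof. ∎

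**Corollary 14.** *As $\min(k,n-k)\to\infty$, the least number of parameters at which the BS ansatz, viewed as a map to $PU(d)$, has Jacobian rank $d^2-1$ almost everywhere is $(1+o(1))d^2$.*

*Proof.* At least $d^2-1$ parameters are needed. For the converse, let $\mathcal T$ be the traceless Hermitian operators with inner product $\mathrm{Tr}(XY)/(d+1)$. Put $D=d^2-1$ and $J_bv=\sum_jv_jY_{bj}$, and define $B_1,B_2$ from this $D$.

Now $J_b^{\mathsf T}J_b=\Gamma$, and conjugation acts irreducibly on $\mathcal T$. Steps 1 and 2 of Lemma 11 therefore apply unchanged. By (6), some choice of the first $B_1$ blocks leaves corank at most $4\lambda D/\eta\le B_2$.

The first column of a further block has a positive definite second-moment matrix. Each further block can thus be chosen to raise the rank until it is full. This uses $(1+2\eta+o(1))D$ parameters, with $\eta$ arbitrary. By analyticity, full rank at one point implies full rank almost everywhere. ∎

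## V. Comparison with Numerical Results

We report no new experiments, but the theorems bear on two observations in [1].

The first is that approximately chemical accuracy was reached below $2d$ parameters. Theorem 8 shows that this holds asymptotically for every Hamiltonian on $\mathcal H$ of norm polynomial in $n$, with $o(d)$ parameters. Theorem 12 identifies $2d$ as the point where the representation error becomes zero for all Hamiltonians at once.

The second is the transition near $d^2$ parameters in unitary fitting. Corollary 14 places the saturation of the Jacobian rank there, and Theorem 13 gives every unitary exactly within a constant factor of that count.

The sharp constants are asymptotic and do not certify the small instances simulated in [1]. The theorems establish that suitable angles exist. They make no claim that a particular optimizer finds them.

## VI. Conclusion

A fixed nearest-neighbor brickwork of one-parameter, number-conserving gates represents every state of a large particle-number sector with asymptotically the fewest parameters that any smooth ansatz could use. The same ansatz has optimal order of depth for states, isometries and unitaries whenever $2\le k\le n-2$. Two questions remain open: the leading constant for states when $k$ is fixed, and whether $(1+o(1))d^2$ parameters reach every unitary rather than only an open set of them.
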